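\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\Ad}{\mathbf{Ad}}

\title{\LARGE\bf Derivative Order and Compensator Size for Elastic-Joint
Robots: A New Flat Output and Lower Bounds}
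\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inertial coupling of rotors and links is retained, the classical
exact linearization of a serial robot with $n$ elastic revolute joints uses
time derivatives up to order $2n+2$ and up to $2n(n-1)$ compensator states.
This paper investigates how much of this is necessary. For nondegenerate
spatial arms with $n\geq7$, a new local flat output needs only order $n+8$
and $(n^2+19n-30)/2$ states. If no two consecutive axes are perpendicular,
both numbers are exactly minimal among outputs containing generic
coordinates of the end-effector pose. If the inertias and the nonlinear
spring laws are moreover generic, they are minimal up to additive constants
among all regular linearizing dynamic feedbacks. For linear springs and
unrestricted outputs, the weaker bounds $\log_4n$ on the order and
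$n\log_4n-6n$ on the number of states are proved.
\end{abstract}

\section{Introduction}

A principal use of time derivatives of the equations of motion (EOM) is the
flatness-based control of robots with elastic joints. The number of
derivatives depends on the model. In the reduced model \cite{Spong}, the
rotors are inertially decoupled from the links. Four derivatives of the link
trajectory then suffice for any number $n$ of joints, and $O(n)$ algorithms
are available \cite{Buondonno15,Buondonno16,Mueller17}. The complete model
\cite{Tomei,Handbook} retains the coupling and generally requires dynamic
feedback \cite{DeLuca85}. De Luca and Lucibello \cite{DeLuca98} showed that
the link positions remain a linearizing output, with derivatives up to order
$2n+2$ and a compensator of dimension up to $2n(n-1)$.

Derivatives of such orders can be evaluated with the recursive and closed
form expressions of Kumar and M\"uller \cite{KumarMueller}, and floating-base
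systems have since been treated as well \cite{Ali}. This leaves the question
of whether high orders are needed at all. A flat system has many flat
outputs, and growth with $n$ could be an artifact of choosing the link
positions. Minimal flat outputs have been studied mainly for systems with few
inputs or small compensators \cite{Nicolau,Hartl}. For elastic-joint robots,
no lower bound that grows with $n$ and holds for all outputs appears to be
known.

This paper improves the classical construction and proves such bounds. For
spatial arms that satisfy the nondegeneracy conditions of
Section~\ref{secRec}, the results are as follows.
\begin{enumerate}
\item An explicit flat output needs order $n+8$ and $(n^2+19n-30)/2$
compensator states (Theorem~\ref{thmUpper}).
\item If no two consecutive axes are perpendicular, these numbers are exactly
minimal among outputs that contain generic coordinates of the end-effector
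pose, for every spring law (Theorem~\ref{thmTask}).
\item If in addition the inertias and spring laws are generic, the minima over
\emph{all} regular linearizing dynamic feedbacks are $n+O(1)$ and
$n(n+19)/2+O(1)$ (Theorem~\ref{thmGeneric}). Exactly linear springs are not
generic in this sense.
\item For every spring law and every output, the order exceeds $\log_4n$ and
at least $n\log_4n-6n$ states are needed, provided that either no pair or
every pair of consecutive axes is perpendicular (Theorem~\ref{thmLog}).
\end{enumerate}
Planar and spherical arms are treated at the same time. The lower bounds start
from the comparison of highest derivatives due to Hilbert \cite{Hilbert},
which underlies the ruled manifold criterion \cite{Sluis,Rouchon}. That
criterion is normally used to exclude flatness. Here the comparison is
iterated to bound the order of a system that is flat.

With link angles $\bq$, motor angles $\bm\theta$, deflections
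$\bm\varphi=\bm\theta-\bq$ and motor torques $\bm\tau$, the complete model is
\begin{align}
\mathbf{Q}:=\bM\ddot\bq+\mathbf{S}\ddot{\bm\theta}
+\mathbf{Q}_{\rm cor}+\mathbf{Q}_{\rm grav}&=\mathbf{f}(\bm\varphi),
\label{link}\\
\D(\mathbf{S}^T\dot\bq+\mathbf{B}\dot{\bm\theta})+\mathbf{f}(\bm\varphi)
&=\bm\tau. \label{motor}
\end{align}
Here $\D=d/dt$, the coupling matrix $\mathbf{S}(\bq)$ is strictly upper
triangular, $\mathbf{B}$ is constant and diagonal, and $\mathbf{Q}_{\rm cor}$
is quadratic in the velocities. The overall inertia matrix is positive
definite. Each spring law $f_j(\varphi_j)$ is analytic with $f_j'>0$ on an
interval containing $0$. Throughout, $\bx_j=(q_j,\theta_j)$ and
$\bx=(\bq,\bm\theta)$.

Section~\ref{secRec} derives the new flat output and its recursive inverse
dynamics. Section~\ref{secLower} proves the lower bounds.
Section~\ref{secResults} gives examples and discusses computational cost, and
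Section~\ref{secConcl} states what remains open.

\section{Recursive Flat Parametrization}\label{secRec}

\subsection{Kinematics of the Chain}

Revolute joint $i$, with unit axis $\be_i$, connects link $i$ to link $i-1$.
Link $0$ is fixed. Let $\bC_i$ be the pose of link $i$,
$\bC_{i,j}=\bC_i^{-1}\bC_j$, and $\bV_i$ its body-fixed twist. The screws of
joints $i$ and $i+1$ have constant coordinates $\bX_i$ and $\bZ_i$ in the
frame of link $i$. Read from the tip towards the base, the twist recursion is
\begin{equation}
\bV_i=\bU_i-\bZ_i\dot q_{i+1},\qquad \bU_i=\Ad_{\bC_{i,i+1}}\bV_{i+1}.
\label{twist}
\end{equation}
The following is assumed throughout.
\begin{itemize}
\item[(A1)] The joint screws lie in a Lie algebra $\mathfrak g$ equal to
$se(3)$, $se(2)$ or $so(3)$, of dimension $g<n$. Any $g$ consecutive screws are
linearly independent in some configuration.
\end{itemize}
Thus $g=6$ for spatial arms and $g=3$ for planar and spherical arms. By
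analyticity, independence holds on a dense open set. There $q_1,\dots,q_g$ are
locally functions of $\bC_g$, and $(\bC_n,q_n,\dots,q_{g+1})$ are local
coordinates for $\bq$.

\subsection{Newton--Euler Equations with Rotors}

Link $i$ carries the balanced, axisymmetric rotor of joint $i+1$, whose axis
is parallel to $\be_{i+1}$. Let $\bM_i$ be the positive definite inertia
matrix of the link with this rotor locked. It is linear in ten inertia
parameters. The spinning rotor adds the momentum $\bh_i\dot\theta_{i+1}$,
where $\bh_i=(\kappa_i\be_{i+1},\mathbf 0)$ and $\kappa_i\neq0$ is its spin
inertia times the gear ratio. The total momentum of links $i,\dots,n$
satisfies $\bPi_n=\bM_n\bV_n$ and
\begin{equation}
\bPi_i=\bL_i+\bM_i\bV_i+\bh_i\dot\theta_{i+1},\quad
\bL_i=\Ad^T_{\bC_{i+1,i}}\bPi_{i+1}. \label{mom}
\end{equation}
Projecting the Newton--Euler expression
$\dot\bPi_i-\mathbf{ad}^T_{\bV_i}\bPi_i$ onto $\bX_i$ gives
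\begin{gather}
Q_i=\D P_i-H_i+Q_{{\rm grav},i}, \label{Q}\\
P_i=\bX_i^T\bPi_i,\qquad H_i=[\bV_i,\bX_i]^T\bPi_i. \nonumber
\end{gather}
The forms $P_i$ and $H_i$ are linear and quadratic in the velocities,
respectively. Note that $Q_i$ depends only on $\bC_n,\bx_n,\dots,\bx_{i+1}$ and
their first two derivatives.

For $1\leq i<n$ define the constants
\[
a_i=\bX_i^T\bM_i\bZ_i,\quad b_i=[\bZ_i,\bX_i]^T\bM_i\bZ_i,\quad
c_i=\bX_i^T\bh_i,
\]
and the variable
\begin{equation}
\eta_{i+1}=c_i\theta_{i+1}-a_iq_{i+1}
=c_i\varphi_{i+1}+(c_i-a_i)q_{i+1}. \label{eta}
\end{equation}
Since $[\bZ_i,\bX_i]^T\bh_i=0$, substitution of (\ref{twist}) and (\ref{mom})
yields
\begin{equation}
\begin{aligned}
P_i&=\dot\eta_{i+1}+\bX_i^T(\bL_i+\bM_i\bU_i),\\
H_i&=b_i\dot q_{i+1}^2+\widetilde H_i,
\end{aligned}\label{PH}
\end{equation}
where $\widetilde H_i$ is affine in $\dot\bx_{i+1}$ and vanishes if
$\bU_i=\bL_i=\mathbf0$. Consequently
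\begin{equation}
Q_i=\ddot\eta_{i+1}-b_i\dot q_{i+1}^2+R_i. \label{local}
\end{equation}
Call $\bC_n,\bx_n,\dots,\bx_{i+2}$ the outboard variables. Each term of $R_i$
is a function of these and $q_{i+1}$, multiplied by $1$, by an outboard
acceleration, or by two velocities of which at least one is outboard. The only
other velocity that occurs is $\dot\bx_{i+1}$.

The remaining nondegeneracy conditions, for all $1\leq i<n$, are
\begin{itemize}
\item[(A2)] $a_i\neq c_i$;
\item[(A3)] $b_i\neq0$ and $c_i\neq0$.
\end{itemize}
As $c_i=\kappa_i\be_i\cdot\be_{i+1}$, the last condition says that consecutive
axes are not perpendicular. The others hold for almost all inertias, by the
next lemma.

\begin{lemma}\label{lemOrth}
Let $\bX$ be a revolute screw. If $\bX^T\bM\bV=0$ for all rigid body inertia
matrices $\bM$, then $\bV$ is a translation along the axis of $\bX$, possibly
zero. If axes $i$ and $i+1$ are distinct, then $a_i$, $b_i$ and
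$\tilde b_i=[\bZ_i,\bX_i]^T\bM_i\bX_i$ are nonzero linear forms in $\bM_i$.
\end{lemma}
\begin{proof}
Take $\bX=(\be,\mathbf0)$ and $\bV=(\bm\omega,\bv)$. By linearity the
hypothesis applies to a point mass at any $\bp$, so
$(\be\times\bp)\cdot(\bm\omega\times\bp+\bv)=0$. The quadratic part gives
$\bm\omega=\mathbf0$, and the linear part gives $\bv\parallel\be$. Hence
$a_i\not\equiv0$. The bracket $[\bZ_i,\bX_i]$ is a translation only if the axes
are parallel, and then it is nonzero and perpendicular to them. Hence
$b_i,\tilde b_i\not\equiv0$.
\end{proof}

\subsection{Parametrizations and Their Orders}

A \emph{parametrization} is a smooth local formula
$\bx=\Phi(\by,\dot\by,\dots)$ in finitely many derivatives of free functions
$y_k$, called outputs, such that
\begin{itemize}
\item equation (\ref{link}) holds identically, and
\item for each $l$, the differentials of the components of
$\bq,\dots,\bq^{(l)}$ are independent on a dense open set.
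\end{itemize}
The second condition says that no differential relation is imposed on the
motion. Every flat output gives a parametrization, but it is not required here
that $\by$ be recoverable from the motion.

The torque is defined by (\ref{motor}). Let $\ord_kF$ be the order of the
highest derivative of $y_k$ on which $F$ depends, or $-\infty$ if there is
none. Then $\ord_k\D F=\ord_kF+1$. Since $f_j'>0$ and the overall inertia
matrix is invertible,
\begin{equation}
\ord_k\varphi_j=\ord_kQ_j,\quad r_k:=\ord_k\bm\tau=\ord_k\bx+2.
\label{orders}
\end{equation}
Outputs on which $\bx$ does not depend are discarded. The \emph{order} of the
parametrization is $\max_kr_k$.

Suppose that a dynamic feedback with $\nu$ states makes the robot locally
equivalent to chains of integrators. The heads of the chains serve as $\by$.
The feedback is \emph{regular} if it imposes no differential relation on the
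motion, in the above sense. The chain of $y_k$ has length at least $r_k$, so
\begin{equation}
\nu\geq\sum\nolimits_kr_k-4n. \label{nu}
\end{equation}

Conversely, a flat output yields a feedback with equality in (\ref{nu}), by a
standard construction \cite{Fliess}. The map from $(y_k^{(l)})_{l<r_k}$ to
$(\bx,\dot\bx)$ is a submersion, because varying the initial state under a
fixed torque history gives a right inverse. Complete $(\bx,\dot\bx)$ to a
chart, use the added coordinates as compensator states, and take the
$y_k^{(r_k)}$ as inputs. Applied to the flat output $\bq$, the same observation
shows that $\bm\varphi$ is a submersion on a dense open set for every
parametrization.

\subsection{A Flat Output of Lower Order}

In the classical scheme $q_{i+1}$ is prescribed. The deflection
$\varphi_{i+1}$ then enters (\ref{local}) through $\ddot\eta_{i+1}$, which costs
two derivatives per joint. If $\eta_{i+1}$ is prescribed instead, only one is
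needed. The outboard motion must then be known first, so the computation
starts at the tip, as for towed cables \cite{Murray}.

Let $y_1,\dots,y_g$ be local coordinates of $\bC_n$, and let $y_j=\eta_j$ for
$j>g$.

\smallskip\noindent\underline{Tip-to-Base Inverse Dynamics}
\begin{itemize}
\item[$\blacksquare$] Input: $\by(t)$, which gives $\bC_n$ and $\bV_n$
\item[$\blacksquare$] For $i=n,\dots,1$
\begin{itemize}
\item[$\blacktriangleright$] compute $\bPi_i$ and $Q_i$ from (\ref{mom}) and
(\ref{Q}), and set $\varphi_i=f_i^{-1}(Q_i)$
\item[$\blacktriangleright$] if $i>g$, set
$q_i=(y_i-c_{i-1}\varphi_i)/(c_{i-1}-a_{i-1})$
\item[$\blacktriangleright$] if $i=g$, obtain $q_1,\dots,q_g$ from $\bC_g$
\item[$\blacktriangleright$] set $\theta_i=q_i+\varphi_i$ and compute
$\bC_{i-1},\bV_{i-1}$
\end{itemize}
\item[$\blacksquare$] Output: $\bx$, and $\bm\tau$ from (\ref{motor})
\end{itemize}

\begin{theorem}\label{thmUpper}
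Assume (A1) and (A2). Wherever the first $g$ joint screws are independent,
$\by$ is a local flat output, with
\begin{equation}
r_k\leq r_k^*:=\begin{cases}n+g+2,&k\leq g,\\ k+g+1,&k>g.\end{cases}
\label{rstar}
\end{equation}
The robot is locally linearized by a regular dynamic feedback of dimension at
most
\begin{equation}
\nu^*=\tfrac12\bigl(n^2+(4g-5)n-g(g-1)\bigr). \label{nustar}
\end{equation}
\end{theorem}
\begin{proof}
Every motion satisfies the steps of the algorithm. Conversely, the algorithm
produces a solution of (\ref{link}) with the prescribed output. Thus $\by$ is
flat.

Fix an output $y_k$. Put $j=k$ if $k>g$, and $j=n+1$ otherwise. In the first
case $\bC_n,\bx_n,\dots,\bx_{j+1}$ do not depend on $y_k$, and $\bx_j$ has order
$0$. In the second case $\bC_n$ has order $0$. In both cases
$\ord Q_{j-1}\leq2$.

We claim that $\ord Q_i\leq j-i+1$ for $g\leq i<j$. For $i>g$ this implies the
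same bound for $\bx_i$. Let $i<j-1$ and argue by descending induction. In
(\ref{local}), $\ddot\eta_{i+1}=\ddot y_{i+1}$ has order at most $2$. Both
$\dot\bx_{i+1}$ and the outboard accelerations have order at most $j-i+1$. This
proves the claim.

It follows that $\ord\bq\leq j-g$ and $\ord\theta_g\leq j-g+1$. Each of the
remaining $g-1$ joints adds at most two, and so does (\ref{motor}). Hence
$r_k\leq j+g+1$. Finally, $\sum_kr_k^*-4n=\nu^*$.
\end{proof}

\section{Lower Bounds on the Derivative Order}\label{secLower}

Restricting a parametrization to a smaller open set cannot increase any order.
In proving lower bounds we may therefore assume that each of finitely many
functions is either nowhere zero or identically zero, and that finitely many
ranks are constant. We may also assume that $\bq$ and $\bm\varphi$ are
submersions and that the screws in (A1) are independent.

\subsection{Propagation of Orders Along the Chain}

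\begin{lemma}\label{lemCount}
Suppose that $s$ pointwise independent linear combinations of
$dq_1,\dots,dq_n$ involve only differentials $dy_k^{(l)}$ with $k\in I$. Then
$|I|\geq s$.
\end{lemma}
\begin{proof}
The time derivatives of these forms up to order $l$ are $s(l+1)$ independent
forms on a dense open set. They lie in a space of dimension at most
$|I|(l+l_0)$, with $l_0$ fixed. Let $l\to\infty$.
\end{proof}

Now fix one output $y$ and omit its index. Say that joint $j$ \emph{leads} if
$\ord\bx_j$ exceeds the orders of $\bC_n,\bx_n,\dots,\bx_{j+1}$.

\begin{lemma}\label{lemGrowth}
Assume (A1)--(A3), and let $j>g$.
\begin{enumerate}
\item[(a)] If joint $j$ leads, then $r\geq\ord\bx_j+j+g$.
\item[(b)] If $\bC_n$ does not depend on $y$ but one of $q_j,\dots,q_n$ does,
then $r\geq j+g+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that joint $i+1$ leads with order $m$, and put $u=y^{(m)}$. The
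outboard velocities do not depend on $\dot u$, and the outboard accelerations
are affine in $\dot u$. So $R_i$ is affine in $\dot u$ and free of $\ddot u$.

If $\partial_u\eta_{i+1}\neq0$, then (\ref{local}) gives $\ord Q_i=m+2$.
Otherwise $\ddot\eta_{i+1}$ is affine in $\dot u$, and
$\partial_uq_{i+1}\neq0$ because $c_i\neq0$. The coefficient of $\dot u^2$ in
$Q_i$ is then $-b_i(\partial_uq_{i+1})^2\neq0$, so $\ord Q_i=m+1$. By
(\ref{orders}), joint $i$ leads in either case. The order has risen by at least
one, and by at least two if $\ord\eta_{i+1}=m$.

For (a), joints $j,\dots,1$ therefore all lead. The angles $q_1,\dots,q_g$ are
functions of $\bC_n,q_n,\dots,q_{g+1}$, so their orders are at most
$\ord\bx_{g+1}$. For $2\leq i\leq g$ it follows that $\ord\theta_i>\ord q_i$, and
hence $\ord\eta_i=\ord\bx_i$. Thus
\[
\ord\bx_1\geq\ord\bx_j+(j-g)+2(g-1),
\]
and (\ref{orders}) gives (a).

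For (b), let $j'\geq j$ be the largest index such that $\bx_{j'}$ depends on
$y$. Joint $j'$ leads, while $Q_{j'}$ and $\varphi_{j'}$ do not depend on $y$.
By (\ref{eta}) and (A2), $\ord\eta_{j'}=\ord\bx_{j'}\geq0$. So the first step
also gains two, and $r\geq j'+g+1$.
\end{proof}

\subsection{Outputs Containing the End-Effector Pose}

Call local coordinates of $\bC_n$ \emph{generic} if $Q_n$ depends on the second
derivative of each of them. The coefficients of these derivatives are the
values of the covector $\bM_n\bX_n$ on the coordinate directions. Since
$\bX_n^T\bM_n\bX_n>0$, at least one is nonzero in any chart. All are nonzero
after almost any linear change of the chart.

\begin{theorem}\label{thmTask}
Assume (A1)--(A3), with arbitrary spring laws. If $g$ outputs of a
parametrization are local coordinates of $\bC_n$, then
$\max_kr_k\geq n+g+2$. If these coordinates are generic, then the $n$ largest
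orders are, after sorting, termwise at least the numbers (\ref{rstar}). In
particular $\nu\geq\nu^*$.
\end{theorem}
\begin{proof}
Consider a coordinate of $\bC_n$ whose second derivative occurs in $Q_n$. Then
$\ord\bC_n=0$ and $\ord\bx_n\geq2$, so Lemma~\ref{lemGrowth}(a) gives
$r\geq n+g+2$.

Let $g<j\leq n+1$. By Lemma~\ref{lemCount}, the functions
$\bC_n,q_n,\dots,q_j$ depend on at least $g+n-j+1$ outputs. For generic
coordinates, each of these outputs has $r\geq j+g+1$, by the preceding
paragraph or by Lemma~\ref{lemGrowth}(b). Exactly $g+n-j+1$ of the numbers
$r_k^*$ are at least $j+g+1$. This proves the termwise comparison, and
(\ref{nu}) gives the last assertion.
\end{proof}

\subsection{Arbitrary Outputs and Generic Springs}

For a general output, the tip pose may itself have high order. The highest
derivatives could then cancel in (\ref{Q}) joint after joint, so that no joint
leads. For a generic robot, such cancellation will be shown to stop within a
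bounded distance of the tip. Put
\[
K=g(7g+1),\qquad d=12K+6g+2.
\]
Let $\mathbb F$ be the field generated over $\mathbb Q$ by the geometric
constants, the $\kappa_i$ and the gravity vector. Call the robot
\emph{generic} if its $10n$ inertia parameters and the $nd$ numbers
$f_j^{(l)}(0)$, $1\leq l\leq d$, are algebraically independent over
$\mathbb F$. Since $\mathbb F$ is countable, this excludes a Lebesgue null set
of these parameters for each fixed geometry. Generic robots include
arbitrarily small perturbations of a robot with linear springs.

\begin{proposition}\label{prop}
Assume (A1)--(A3), and let the robot be generic with $n>K$. If
$m=\ord\bC_n\geq0$, then $\ord\bx_j>m$ for some $j\geq n-K$.
\end{proposition}
\begin{proof}
Suppose not. Then $\bx_i$ and $Q_i$ have order at most $m$ for all $i\geq n-K$.
Put $u=y^{(m)}$, $\sigma_j=\partial_uq_j$ and $\vartheta_j=\partial_u\theta_j$. On
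functions of order at most $m$,
\[
\D=\D_0+u\D_1+\dot u\,\partial_u ,
\]
where $\D_1=\partial/\partial y^{(m-1)}$, or $\D_1=0$ if $m=0$. The operator
$\D_0$ collects all other terms, including those of the other outputs. Both
$\D_0$ and $\D_1$ annihilate $u$ and commute with $\partial_u$.

In this proof, $\bV_i,\bU_i,\bPi_i,\bL_i,P_i,H_i$ are evaluated on the virtual
velocity obtained by applying $\partial_u$ in place of $\D$. In particular
$\bV_n\neq\mathbf0$.

\emph{1) A differential equation in $u$.} The coefficient of $\ddot u$ in
(\ref{Q}) is $P_i$. Once it vanishes identically, the coefficient of $\dot u^2$
is $-H_i$. Therefore
\begin{equation}
P_i=H_i=0\qquad(n-K\leq i\leq n). \label{cone}
\end{equation}
For $i<n$, by (\ref{PH}) and (A3), the first equation makes $\vartheta_{i+1}$ an
affine function of $\sigma_{i+1}$. The second is then a quadratic equation for
$\sigma_{i+1}$ with leading coefficient $b_i\neq0$. We may assume that its
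discriminant vanishes either nowhere or identically.

Let $J=\{n-K+1,\dots,n\}$ and $\bm\chi=(\tan(q_j/2),\theta_j)_{j\in J}$. Let
$\bp\in\mathbb R^g$ be Cayley coordinates of $\bC_n$, centered at a nearby pose
defined over $\mathbb F$. Write $\mathbb F'=\mathbb F(\bM_1,\dots,\bM_n)$.
Solving the quadratics successively gives
\begin{equation}
\partial_u\bm\chi=\Psi(\bm\chi,\bp,\partial_u\bp), \label{ode}
\end{equation}
where $\Psi$ is built over $\mathbb F'$ from rational operations and square
roots of nonvanishing quantities. The spring laws do not occur in $\Psi$.

\emph{2) At most $6g$ springs depend on $u$.} Call $j\in J$ \emph{active} if
$\partial_u\varphi_j\neq0$. For almost every $\bm\varphi$, the numbers
$f_j^{(l)}(\varphi_j)$, $1\leq l\leq d$, are algebraically independent over
$\mathbb F'$. Indeed, each of the countably many nonzero polynomials in them is
an analytic function of $\bm\varphi$ that is nonzero at $\mathbf0$. Since
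$\bm\varphi$ is a submersion, we can fix a point of the domain where this
independence holds.

Let $O$ range over the six operators
\[
1,\quad \D_0,\quad \D_1,\quad \D_0^2,\quad \D_0\D_1+\D_1\D_0,\quad \D_1^2.
\]
Let $\mathbb E$ be generated over $\mathbb F'$ by the values at the chosen
point of $u$, of $O\bm\chi$, and of $\partial_u^lO\bp$ for $0\leq l\leq d$. Its
transcendence degree over $\mathbb F'$ is at most
\begin{equation}
1+12K+6g(d+1)<(6g+1)d. \label{trdeg}
\end{equation}
Applying $\partial_u^{l-1}O$ to (\ref{ode}) shows inductively that all values
$\partial_u^lO\bm\chi$ with $l\leq d$ are algebraic over $\mathbb E$.

For $j\in J$, the force $Q_j$ is rational over $\mathbb F'$ in $\bm\chi,\bp$ and
their first two time derivatives. As a polynomial in $\dot u,\ddot u$ it is
constant. It may thus be computed with $\D_0+u\D_1$ in place of $\D$. Hence
$\partial_u^lQ_j$ and $\partial_u^l\varphi_j$ are algebraic over $\mathbb E$ for
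$1\leq l\leq d$.

Differentiate $f_j(\varphi_j)=Q_j$ exactly $l$ times in $u$. The coefficient of
$f_j^{(l)}(\varphi_j)$ is $(\partial_u\varphi_j)^l$, and all other terms contain
lower derivatives of $f_j$. For active $j$, all $d$ numbers
$f_j^{(l)}(\varphi_j)$ are therefore algebraic over $\mathbb E$. By
(\ref{trdeg}), at most $6g$ joints are active. For every other $j\in J$ we have
$\vartheta_j=\sigma_j$ identically.

\emph{3) Twist and momentum vanish at some link.} Now fix a point at which all
$\tan(q_j/2)$ are rational. This is possible because $\bq$ is a submersion. Put
\[
\mathbb F_i=\mathbb F(\bV_n,\bM_n,\dots,\bM_{i+1}).
\]
By step 1, $\bU_i$ and $\bL_i$ are algebraic over $\mathbb F_i$. The twist
$\bV_n$ lies in a $g$-dimensional space defined over $\mathbb F$, so it
contributes transcendence degree at most $g$. By additivity of transcendence
degree, the ten parameters of $\bM_i$ are algebraically independent over
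$\mathbb F_i$ for all but at most $g$ indices $i$.

Divide links $n-K,\dots,n-1$ into $7g+1$ blocks of $g$ consecutive links. In
some block, every link $i$ has this independence property and has joint $i+1$
inactive. Fix such a link, omit its index, and write
$\sigma=\sigma_{i+1}=\vartheta_{i+1}$. Equations (\ref{cone}) become
\[
(a-c)\sigma=N,\qquad b\sigma^2+\beta\sigma+\gamma=0,
\]
where $N=\bX^T(\bL+\bM\bU)$, $\beta$ and $\gamma$ are affine in $\bM$, with
coefficients algebraic over $\mathbb F_i$. By independence,
\[
bN^2+\beta N(a-c)+\gamma(a-c)^2=0
\]
is a polynomial identity in the ten parameters.

The polynomial $a-c$ has degree one by Lemma~\ref{lemOrth}. It does not divide
the nonzero linear form $b$, because $c\neq0$. So it divides $N$, and the
quotient is a constant, necessarily equal to $\sigma$. Comparing linear parts
gives $\bX^T\bM(\bU-\bZ\sigma)=0$ for \emph{all} $\bM$. By Lemma~\ref{lemOrth},
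$\bV_i$ is a translation along axis $i$.

This holds throughout the block. Whenever $i$ and $i+1$ both belong to it, the
angular part of (\ref{twist}) gives $\sigma_{i+1}=0$, and hence
$\vartheta_{i+1}=0$. In a common frame, the $g$ twists are thus one translation
along all $g$ axes. It commutes with their screws, which span $\mathfrak g$.
Since $\mathfrak g$ has trivial center, the translation is zero. By
(\ref{mom}), the $g$ momenta coincide in the common frame. By (\ref{cone}), this
momentum annihilates all $g$ screws. So for some $i\geq n-K$,
\begin{equation}
\bV_i\in\mathbb R\bX_i,\qquad \bPi_i|_{\mathfrak g}=0. \label{dead}
\end{equation}

\emph{4) Vanishing propagates to the tip.} Assume (\ref{dead}) with $i<n$ and
$\bV_i=s\bX_i$. On $\mathfrak g$, equation (\ref{mom}) gives
$\bL_i=-s\bM_i\bX_i-\bh_i\vartheta_{i+1}$. Evaluating $H_{i+1}$ in frame $i$
yields
\[
0=H_{i+1}=s[\bX_i,\bZ_i]^T\bL_i=\tilde b_is^2 .
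\]
The axes are distinct because $b_i\neq0$. Thus $\tilde b_i\neq0$ by
Lemma~\ref{lemOrth} and genericity, and $s=0$. Next,
$0=P_{i+1}=\bZ_i^T\bL_i=-\kappa_i\vartheta_{i+1}$. Hence (\ref{dead}) holds for
$i+1$, and by induction for $n$. Then $\bV_n=s\bX_n$ and
$0=P_n=s\bX_n^T\bM_n\bX_n$. So $\bV_n=\mathbf0$, a contradiction.
\end{proof}

\begin{theorem}\label{thmGeneric}
Assume (A1)--(A3), and let the robot be generic with $n>K+g$. Every
parametrization has order at least $n+g+1-K$. Every regular linearizing dynamic
feedback has dimension
\[
\nu\geq\nu^*-(K+1)(g+K/2).
\]
Thus the minimal order is $n+O(1)$ and the minimal dimension is
$n(n+4g-5)/2+O(1)$, with absolute implied constants.
\end{theorem}
\begin{proof}
Suppose that $\bC_n$ depends on an output, with order $m\geq0$. The largest $j$
with $\ord\bx_j>m$ leads, and $j\geq n-K$ by Proposition~\ref{prop}.
Lemma~\ref{lemGrowth}(a) gives $r\geq n-K+g+1$.

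Let $g<j\leq n-K$. By Lemma~\ref{lemCount}, the functions
$\bC_n,q_n,\dots,q_j$ depend on at least $g+n-j+1$ outputs. Each has
$r\geq j+g+1$, by the preceding paragraph or by Lemma~\ref{lemGrowth}(b). The
$n$ largest orders are therefore, after sorting, termwise at least the numbers
$\min(r_k^*,\,n-K+g+1)$. This truncation lowers $\sum_kr_k^*$ by
$g(K+1)+K(K+1)/2$. Now apply (\ref{nu}), and Theorem~\ref{thmUpper} for the
upper bounds.
\end{proof}

\subsection{Arbitrary Outputs and Arbitrary Springs}

Step 2 above requires nonlinear springs. A different argument gives a weaker
bound without genericity. It also covers arms whose consecutive axes are all
perpendicular, as in the Panda robot studied in \cite{KumarMueller}. Regard
$\bP=(P_i)$ and $\bH=(H_i)$ as a linear and a quadratic map of
$\dot\bx\in\mathbb R^{2n}$.

\begin{lemma}\label{lemSpan}
Assume (A1), (A2), and either (A3) or $c_i=0$ for all $i$. On a dense open set
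of configurations, every subspace $W\subset\ker\bP$ satisfies
\[
\dim\operatorname{span}\bH(W)\geq\dim W-g-2 .
\]
\end{lemma}
\begin{proof}
Imposing $\bV_n=\mathbf0$ lowers $\dim W$ by at most $g$. For a nonzero vector
in the remaining space, let its index be the largest $j$ with
$\dot\bx_j\neq\mathbf0$. This pair lies on a fixed line, given by
$P_{j-1}=\dot\eta_j=0$ if $j\geq2$, and by $\dot q_1=0$ if $j=1$. Hence at least
$\dim W-g$ distinct indices occur, and at least $\dim W-g-2$ of them satisfy
$j\geq3$.

For a vector of index $j\geq3$ we have $H_i=0$ for $i\geq j$. Under (A3),
$H_{j-1}=b_{j-1}\dot q_j^2\neq0$.

If all $c_i=0$, then $\dot q_j=0$, $H_{j-1}=0$ and
$\mu=\kappa_{j-1}\dot\theta_j\neq0$. Put $i=j-2$. Let $\psi$ be the angle from
$\be_i$ to $\be_j$ about $\be_{j-1}$, which equals $q_{j-1}$ plus a constant.
Then $P_i=0$ reads $a_i\dot q_{j-1}=\mu\cos\psi$, and
\[
H_i=(\mu/a_i)^2\cos\psi\,(b_i\cos\psi-a_i\sin\psi).
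\]
This is nonzero except at isolated values of $\psi$.

In either case, vectors of distinct indices $j\geq3$ have images with distinct
last nonzero entries. These images are independent.
\end{proof}

\begin{theorem}\label{thmLog}
Under the assumptions of Lemma~\ref{lemSpan}, and for arbitrary spring laws,
every parametrization has order greater than $\log_4n$. Every regular
linearizing dynamic feedback has dimension $\nu\geq n\log_4n-6n$.
\end{theorem}
\begin{proof}
Put $\bv=\dot\bx$ and $\bz=(\bx,\bP(\bv))$. By (\ref{link}) and (\ref{Q}),
\begin{equation}
\D\bz=\bigl(\bv,\ \bH(\bv)+\mathbf f-\mathbf Q_{\rm grav}\bigr). \label{Dz}
\end{equation}
Hence $\ord_k\bz=\rho_k:=r_k-2$. For $j\geq-1$, let $\Delta_j$ be spanned by the
coordinate fields $\partial/\partial y_k^{(l)}$ with $l\geq\max(0,\rho_k-j)$.
These distributions are closed under brackets. Since
$[\partial/\partial y_k^{(l)},\D]=\partial/\partial y_k^{(l-1)}$, read as zero
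for $l=0$, we also have $[\Delta_j,\D]\subset\Delta_{j+1}$. Let
$S_j=d\bz(\Delta_j)$ and $s_j=\dim S_j$, so that $s_{-1}=0$. We claim that
\begin{equation}
s_{j+1}\leq4s_j+g+2. \label{rec}
\end{equation}

Let $Y$ range over the vector fields in $\Delta_j$ with $Y\bz=\mathbf0$. They
form a distribution of codimension $s_j$ in $\Delta_j$. Both
\[
Y\D\bz=[Y,\D]\bz\quad\text{and}\quad Y^2\D\bz=[Y,[Y,\D]]\bz
\]
lie in $S_{j+1}$. At a given point, let $E\subset S_{j+1}$ be the space of
vectors $Y\D\bz$. The linear map $\Delta_j\to S_{j+1}/S_j$ that sends
$\partial/\partial y_k^{(l)}$ to $\partial\bz/\partial y_k^{(l-1)}$ is onto, and it
sends $Y$ to the class of $Y\D\bz$. Therefore $\dim E\geq s_{j+1}-2s_j$.

Write $\bH(\cdot,\cdot)$ for the symmetric bilinear map of $\bH$, and define
$\Lambda(\bm\alpha,\bm\beta)=\bm\beta-2\bH(\bv,\bm\alpha)$. Since $Y\bx=\mathbf0$,
equation (\ref{Dz}) gives
\[
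\Lambda(Y\D\bz)=\mathbf0,\qquad \Lambda(Y^2\D\bz)=2\bH(Y\bv).
\]
By the first identity, the space $W$ of vectors $Y\bv$ has dimension $\dim E$.
It lies in $\ker\bP$ because $Y\bz=\mathbf0$. By the second identity,
$\bH(W)\subset\Lambda(S_{j+1})$. Lemma~\ref{lemSpan} now yields
\[
\dim E-g-2\leq s_{j+1}-\dim E,
\]
which proves (\ref{rec}).

As $g\leq6$, it follows that $s_{l-1}<3\cdot4^l$ for $l\geq0$. At least
$n-s_{l-1}$ independent combinations of the $dq_i$ annihilate $\Delta_{l-1}$.
They involve only outputs with $\rho_k\geq l$. By Lemma~\ref{lemCount}, at least
$n-s_{l-1}$ outputs have $r_k\geq l+2$. With $\ell=\lfloor\log_4(n/3)\rfloor$,
this gives $\max_kr_k\geq\ell+2>\log_4n$ and
\[
\sum_kr_k\geq2n+\sum_{l=1}^{\ell}(n-3\cdot4^l)\geq n\log_4n-2n.
\]
The bound on $\nu$ follows from (\ref{nu}).
\end{proof}

\section{Results and Discussion}\label{secResults}

\subsection{Example: Planar and Spatial Arms}

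Consider a planar link of length $l_i>0$, mass $m_i$ and moment of inertia
$I_i$ about joint $i$. Let its center of mass have coordinates
$(\alpha_i,\beta_i)$ along and across the line from joint $i$ to joint $i+1$.
Then
\[
a_i=I_i-m_il_i\alpha_i,\qquad b_i=m_il_i\beta_i,\qquad c_i=\kappa_i.
\]
Condition (A3) says that each center of mass is off that line. The new output
consists of the planar tip pose and the constant linear combinations
$\kappa_{j-1}\theta_j-a_{j-1}q_j$ for $j\geq4$.

Table~\ref{tab} compares the two constructions. As $n$ grows, the ratio of the
orders tends to $1/2$ and that of the compensator dimensions to $1/4$. The new
output is singular where the first $g$ joints are kinematically singular,
which the link-position output is not.

\begin{table}[t]
\centering
\caption{Derivative order and compensator dimension}\label{tab}
\begin{tabular}{lr|rr|rr}
\hline
 & & \multicolumn{2}{c|}{Link positions \cite{DeLuca98}}
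 & \multicolumn{2}{c}{Theorem~\ref{thmUpper}}\\
Arm & $n$ & Order & States & Order & States\\ \hline
planar & 4 & 10 & 24 & 9 & 19\\
planar & 7 & 16 & 84 & 12 & 46\\
planar & 30 & 62 & 1740 & 35 & 552\\
spatial & 7 & 16 & 84 & 15 & 76\\
spatial & 12 & 26 & 264 & 20 & 171\\
spatial & 30 & 62 & 1740 & 38 & 720\\ \hline
\end{tabular}
\end{table}

\subsection{Discussion of Computational Cost}

The recursion of Section~\ref{secRec} can be run on Taylor polynomials of
degree $2n+2$. Derivatives of $y_k$ beyond order $r_k^*$ may be set to zero,
since they do not affect $\bm\tau$. For linear springs, each joint requires a
bounded number of products, derivatives, sines and cosines of series. The
inverse kinematics requires Newton iteration on a system of fixed size. Each of
these operations costs $O(n\log n)$ with fast series arithmetic
\cite{BrentKung}. The torques are thus obtained with $O(n^2\log n)$ arithmetic
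operations, $O(n)$ scalar trigonometric evaluations, and one inverse
kinematics solution for $g$ joints.

In the settings of Theorems~\ref{thmTask} and~\ref{thmGeneric}, this is within
a logarithmic factor of the number of states that a regular linearizing
compensator must have. By Theorem~\ref{thmLog}, no choice of outputs restores
a fixed derivative order or a compensator with $O(n)$ states for the arms
covered there, even with linear springs.

\section{Conclusion}\label{secConcl}

For nondegenerate redundant arms with elastic joints, a recursion from the tip
spends one time derivative per additional joint instead of two. If no
consecutive axes are perpendicular, it is exactly optimal among outputs
containing generic end-effector coordinates. For generic inertias and spring
laws it is also optimal, up to additive constants, among all regular
linearizing dynamic feedbacks. Derivatives of unbounded order are therefore
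intrinsic to the exact linearization of this class of robots.

Three gaps remain. The constants in Theorem~\ref{thmGeneric} are large
($K=258$ for spatial arms), so that theorem is asymptotic, whereas
Theorem~\ref{thmTask} is exact for every $n>g$. For exactly linear springs and
unrestricted outputs, the minimal order is only located between $\log_4n$ and
$n+g+2$. The same gap remains when all consecutive axes are perpendicular, and
no lower bound is proved here for arms that mix perpendicular and
nonperpendicular pairs.

\end{document}
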